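# Cross-Curvature of Divergences on Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the divergences $\Phi_t$, $0<t<1$, built from sandwiched quasi-relative entropies, as optimal transport costs on an irreducible symmetric cone of rank at least two, the exceptional cone included. We prove that the Ma–Trudinger–Wang condition, nonnegative cross-curvature, and a Pythagorean inequality for medians are each equivalent to $t\ge 1/2$. For the sandwiched Rényi divergence on the elements of trace one, the threshold for the Ma–Trudinger–Wang condition is again $1/2$ in rank at least three, but it is $1/6$ in rank two. The main tool is an integral formula for the cross-curvature. It also shows that a positive combination of the kernels $-\operatorname{tr}(P(x^{1/2})y)^{t_j}$, $0<t_j\le1$, is nonnegatively cross-curved exactly when every $t_j\ge1/2$.

## 1. Introduction

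Kum, Lim and Yun [15] introduced a family of divergences $\Phi_t$ on symmetric cones and proved that finitely many points have a unique median, even when each point carries its own parameter. The matrix case with a common parameter is due to Bhatia, Jain and Lim [3]. In these results all values $0<t<1$ behave alike.

A median moves a distribution of points to a single point at least total divergence. If the target is another distribution, this becomes an optimal transport problem with cost $\Phi_t$. We ask when its solutions are regular. By [20, 21, 24], the answer is governed by the sign of a fourth order tensor, the *cross-curvature*, on orthogonal pairs of directions. This sign condition is the *Ma–Trudinger–Wang (MTW) condition*. The squared Riemannian distance of a symmetric cone of rank at least two with a non-flat factor violates it, because the cone has planes of negative curvature [20].

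We determine the parameters for which $\Phi_t$ and the associated Rényi divergence satisfy the condition. The link with medians is that the terms of the median equation in [15] are the coordinates in which cross-curvature becomes a second derivative.

The closest earlier results are the following.

- Léger, Todeschi and Vialard [19] proved nonnegative cross-curvature for the squared Bures–Wasserstein distance on real positive semidefinite matrices. This is the case $t=1/2$. In that case the inequality for medians is the variance inequality of nonnegatively curved spaces [23].
- Carlen and Lieb [4] proved that $A\mapsto\operatorname{tr}(B^*A^pB)^{1/p}$ is convex for $1\le p\le2$, and in general not for $p>2$. We show that for matrices this convexity is the nonnegative cross-curvature of $\Phi_{1/p}$. Zhou [25, Lemma 7] extends it to positive maps between matrix algebras, and Arhancet [1] proves Jordan algebra inequalities related to $p=2$. Our proof does not use these results, and it covers the exceptional cone and sums of different powers.
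- Lee and Li [18] gave MTW criteria for radial costs on hyperbolic space and found the example $-\log(1+\cosh d)$. Further examples are in [22]. Our rank two result places their example in the family $-\log\cosh(td)$ and finds the exact range of $t\in(0,1)$.

The main theorems are stated in Section 2, and Section 3 collects the Jordan algebra facts we need. Section 4 reduces the cross-curvature to the Hessian of an explicit function, and Section 5 represents this Hessian as an integral. Section 6 treats rank two, from which all negative results follow. Sections 7 and 8 concern medians and transport maps, and Section 9 concludes.

## 2. Problem setting

Throughout, $V$ is a simple Euclidean Jordan algebra of rank $r\ge2$, with unit $e$, quadratic representation $P$, inner product $\langle x,y\rangle=\operatorname{tr}(xy)$ and symmetric cone $\Omega$. For $0<t<1$ and $a,x\in\Omega$, put
$$F_t(a,x)=\operatorname{tr}\big(P(a^{\frac{1-t}{2t}})x\big)^t,\qquad \Phi_t(a,x)=\operatorname{tr}((1-t)a+tx)-F_t(a,x).$$
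Given $a_1,\dots,a_m\in\Omega$ and a positive probability vector $(w_j)$, the *median* is the unique minimizer of $\sum_jw_j\Phi_t(a_j,\cdot)$. The *sandwiched Rényi divergence* on $\Omega_1=\{x\in\Omega\mid\operatorname{tr}x=1\}$ is
$$D_t(a,x)=\frac1{t-1}\log F_t(a,x).$$

Let $c(x,y)$ be a smooth function on a product of two manifolds. Assume that $y\mapsto D_xc(x,y)$ and $x\mapsto D_yc(x,y)$ are diffeomorphisms onto convex open sets. A *$c$-segment* with respect to $x_0$ is a curve $y_\tau$ along which $-D_xc(x_0,y_\tau)$ is affine in $\tau$. Let $h$ be the velocity of this covector, and let $x_\varepsilon$ be a curve through $x_0$ with velocity $k$. The cross-curvature at $(x_0,y_0)$ is
$$\mathfrak S(k,h)=-\partial_\varepsilon^2\partial_\tau^2\,c(x_\varepsilon,y_\tau)\big|_{\varepsilon=\tau=0}.$$
We consider the following conditions, required at every point:

(NNCC) $\mathfrak S(k,h)\ge0$ for all $k,h$;

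(MTW) $\mathfrak S(k,h)\ge0$ whenever $\langle k,h\rangle=0$.

We say that (MTW) holds *strictly* if the inequality is strict for nonzero $k,h$. These conditions do not depend on coordinates or on the order of the two variables. They are unaffected by adding to $c$ a function of one variable, or multiplying $c$ by a positive constant [13, 20].

**Theorem 2.1.** *For $0<t<1$ the following are equivalent.*

(i) $t\ge1/2$.

(ii) *For every finite weighted family $(a_j,w_j)$ with median $W$, and every $x\in\Omega$,*
$$\sum_jw_j\Phi_t(a_j,x)\le\sum_jw_j\Phi_t(a_j,W)+\Phi_t(W,x).$$

(iii) $\Phi_t$ *satisfies* (NNCC).

(iv) $\Phi_t$ *satisfies* (MTW).

*If $t<1/2$, then* (MTW) *fails at every $(a,x)$ with $P(x^{1/2})a^{\frac{1-t}t}\notin\mathbb Re$.*

**Theorem 2.2.** *Let $0<t<1$. If $r\ge3$, then $D_t$ satisfies* (MTW) *on $\Omega_1\times\Omega_1$ if and only if $t\ge1/2$. If $r=2$, it does so if and only if $t\ge1/6$, and then* (MTW) *holds strictly.*

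For matrices, $t\ge1/2$ is also the range of the data processing inequality for $D_t$ [2, 7]. Thus on qubits the MTW condition holds on a strictly larger range.

Cross-curvature is not linear in the cost, so the next result is not a formal consequence of the case of one exponent.

**Theorem 2.3.** *Let $w_j>0$ and $0<t_j\le1$ for $1\le j\le m$, and let*
$$b(x,y)=\sum_{j=1}^m\frac{w_j}{t_j}\operatorname{tr}\big(P(x^{1/2})y\big)^{t_j}.\tag{2.1}$$
*For the cost $-b$ on $\Omega\times\Omega$, each of* (NNCC) *and* (MTW) *is equivalent to $\min_jt_j\ge1/2$.*

We write $b_t(x,y)=t^{-1}\operatorname{tr}(P(x^{1/2})y)^t$ for the kernel with one exponent.

## 3. Euclidean Jordan algebras and symmetric cones

We follow [6]. For $v\in\Omega$, the map $P(v)$ is a self-adjoint linear automorphism of $\Omega$. It satisfies $\det P(v)x=(\det v)^2\det x$ and $(P(v)x)^{-1}=P(v^{-1})x^{-1}$.

A Jordan frame $c_1,\dots,c_r$ gives the orthogonal Peirce decomposition $V=\bigoplus_{i\le j}V_{ij}$, and we write $k=\sum_{i\le j}k_{ij}$. If $y=\sum y_ic_i$, then multiplication by $y$ acts on $V_{ij}$ as the scalar $(y_i+y_j)/2$, and $P(y)$ acts as $y_iy_j$. Since $V$ is simple, each $V_{ij}$ is nonzero. For $v\in V_{ij}$ with $i\ne j$, we have $v^2=\frac12\|v\|^2(c_i+c_j)$.

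The expression $\langle P(k)y,y\rangle=2\|ky\|^2-\langle k^2,y^2\rangle$ is symmetric in $k$ and $y$, so it equals $\sum_{i\le j}y_iy_j\|k_{ij}\|^2$. Comparing coefficients, we obtain for any symmetric array $(n_{ij})$
$$\sum_{i\le j}n_{ij}\|k_{ij}\|^2=\sum_{i,j}n_{ij}\langle P(k)c_i,c_j\rangle.\tag{3.1}$$

**Theorem 3.1** (Shirshov–Cohn; see [10, Theorem 7.2.5]). *The subalgebra of $V$ generated by $e$ and two further elements is isomorphic to a unital Jordan subalgebra of the Hermitian complex matrices of some size.*

In particular, $z\mapsto z^p$ is convex for the order of $\Omega$ when $1\le p\le2$, since this is true for matrices. Theorem 3.1 does not by itself transfer cross-curvature inequalities to the exceptional algebra, because they involve three elements.

## 4. Löwner operators and cross-curvature

Fix the kernel (2.1), and put
$$f(s)=\sum_j\frac{w_j}{t_j}s^{t_j},\qquad g(s)=sf'(s)=\sum_jw_js^{t_j},\qquad \ell=\log\circ\, g^{-1}.$$
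We use the same letters for the corresponding Löwner operators. Then $b(x,y)=\operatorname{tr}f(P(x^{1/2})y)$, and $g$ is a diffeomorphism of $\Omega$.

Recall that $\nabla\operatorname{tr}f=f'$. By Korányi's formula [16], the derivative of the operator $f'$ at $y=\sum y_ic_i$ acts on $V_{ij}$ as the divided difference of $f'$ at $y_i,y_j$.

**Lemma 4.1.** *For $x,y,v\in\Omega$,*
$$b(P(v)x,P(v^{-1})y)=b(x,y)=b(y,x),\qquad \nabla_xb(x,y)=P(x^{-1/2})\,g\big(P(x^{1/2})y\big).$$

*Proof.* The eigenvalues of $P(x^{1/2})y$ are the roots of $\lambda\mapsto\det(\lambda x^{-1}-y)$. These are unchanged when $(x,y)$ is replaced by $(P(v)x,P(v^{-1})y)$. The choice $v=y^{1/2}$ gives
$$b(x,y)=\operatorname{tr}f(P(y^{1/2})x)=b(y,x).\tag{4.1}$$
Hence $\nabla_xb(e,y)=P(y^{1/2})f'(y)=g(y)$. The formula at a general point follows from the invariance. ∎

Thus $y\mapsto\nabla_xb(x,y)$ is a diffeomorphism of $\Omega$, and $-b$ satisfies the assumptions of Section 2. By invariance it suffices to study $\mathfrak S$ at the points $(e,y)$. The $c$-segments with respect to $e$ are the straight lines in the variable $z=g(y)$. Moreover,
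$$\Phi_t(a,x)=(1-t)\operatorname{tr}a+t\operatorname{tr}x-t\,b_t(x,y),\qquad y=a^{\frac{1-t}t},\tag{4.2}$$
so $\Phi_t$ satisfies (NNCC) or (MTW) exactly when $-b_t$ does.

For $\lambda,\mu>0$ define
$$N(\lambda,\mu)=(\lambda-\mu)\coth\frac{\ell(\lambda)-\ell(\mu)}2,\qquad N(\lambda,\lambda)=\frac2{\ell'(\lambda)}.$$
For $z=\sum\lambda_ic_i\in\Omega$ and $k\in V$ put
$$Q_k(z)=\sum_{i\le j}N(\lambda_i,\lambda_j)\|k_{ij}\|^2.$$

**Proposition 4.2.** (a) *The cross-curvature of $-b$ at $(e,g^{-1}(z))$ is $\mathfrak S(k,h)=\frac12D^2Q_k(z)(h,h)$.*

(b) *Let $b=b_t$. Then $D_t$ satisfies* (MTW) *if and only if*
$$D^2Q_k(z)(h,h)\ge0\quad\text{whenever }z\in\Omega\text{ and }\operatorname{tr}h=\langle k,h\rangle=0.$$
*It suffices to consider $k$ of trace zero and $z$ of a fixed trace. Strict inequality for nonzero traceless $k,h$ gives strict* (MTW).

*Proof.* Let $y=\sum y_ic_i$ and $\lambda_i=g(y_i)$. Then
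$$y_iy_j\,\frac{f'(y_i)-f'(y_j)}{y_i-y_j}=\frac{\lambda_iy_j-\lambda_jy_i}{y_i-y_j}=\frac{N(\lambda_i,\lambda_j)-\lambda_i-\lambda_j}2,$$
with the obvious limit when $y_i=y_j$. By (4.1) and Korányi's formula,
$$\partial_\varepsilon^2\,b(e+\varepsilon k,y)\big|_{\varepsilon=0}=\tfrac12Q_k(z)-\langle z,k^2\rangle.$$
The last term is linear in $z$, which proves (a).

For (b), note that $b_t$ is homogeneous in each variable. Hence $-\log b_t$ defines a cost on the manifold of rays of $\Omega$, up to functions of one variable. After the substitution $y=a^{(1-t)/t}$, it is a positive multiple of $D_t$ up to such functions. By Lemma 4.1 we may again take $x=e$, where the tangent space is $V/\mathbb Re$.

Normalize $y$ by fixing $b_t(e,y)=t^{-1}\operatorname{tr}z=:b_0$. At $\varepsilon=0$,
$$\partial_\varepsilon\log b_t=\frac{\langle z,k\rangle}{b_0},\qquad \partial_\varepsilon^2\log b_t=\frac{\frac12Q_k(z)-\langle z,k^2\rangle}{b_0}-\frac{\langle z,k\rangle^2}{b_0^2}.$$
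The first formula shows that the assumptions of Section 2 hold and that the $c$-segments are the lines $z+\tau h$ with $\operatorname{tr}h=0$. If $\langle k,h\rangle=0$, the last term of the second formula is constant along such a line. The cross-curvature is then a positive multiple of $D^2Q_k(z)(h,h)$. ∎

A similar passage between a cone and its base occurs in unbalanced transport [9].

## 5. An integral formula

We show that $Q_k$ is convex when all $t_j\ge1/2$. The use of analytic continuation along a pencil goes back to Epstein [5]. Integral formulas over the spectra of a pencil appear in work of Frenkel [8] and Heinävaara [11].

Until Corollary 5.4, assume that $\alpha:=\min t_j>1/2$ and $\beta:=\max t_j<1$. Put $E(\zeta)=\sum_jw_je^{t_j\zeta}$, so that $\ell$ is the inverse of $E|_{\mathbb R}$.

**Lemma 5.1.** *The function $\ell$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with continuous boundary values on both sides of $(-\infty,0)$. It satisfies $\ell(\bar\lambda)=\overline{\ell(\lambda)}$ and, for some $\gamma>0$,*
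$$0\le\alpha\operatorname{Im}\ell(\lambda)\le\arg\lambda,\qquad \gamma E(\operatorname{Re}\ell(\lambda))\le|\lambda|\le E(\operatorname{Re}\ell(\lambda))\tag{5.1}$$
*when $0\le\arg\lambda\le\pi$. On $(-\infty,0)$, the function $\operatorname{Im}\ell(\lambda+i0)$ is nondecreasing with values in $(\pi,2\pi)$.*

*Proof.* Let $\zeta=\rho+i\theta$ with $0\le\theta\le2\pi$. The terms of $E(\zeta)$ have arguments in $[\alpha\theta,\beta\theta]$, an interval of length at most $2\pi(\beta-\alpha)<\pi$. Hence
$$\gamma E(\rho)\le|E(\zeta)|\le E(\rho),\qquad\gamma=\cos\pi(\beta-\alpha),$$
and on this strip there is a holomorphic branch of $\log E$ with imaginary part in $[\alpha\theta,\beta\theta]$.

Fix $\lambda\ne0$ with $0<\arg\lambda\le\pi$, and consider $\log E(\zeta)-\log\lambda$ on the boundary of the rectangle $|\rho|\le R$, $0\le\theta\le2\pi$. Its imaginary part is negative on the bottom side. It is positive on the top side, because $2\pi\alpha>\pi$. For large $R$, the real part is negative on the left side and positive on the right side. The winding number is therefore one.

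Thus $\log E(\zeta)=\log\lambda$ has exactly one solution $\zeta=\ell(\lambda)$ in the strip, and this solution is simple and interior. By the inverse function theorem, $\ell$ is locally the restriction of a holomorphic function. The bounds (5.1) follow from the first paragraph. They show that $\ell$ joins continuously with the original function on $(0,\infty)$, and we extend it by reflection.

Now let $\lambda<0$ and $\ell(\lambda+i0)=\zeta=\rho+i\theta$. Then $\pi\le\beta\theta<\theta<2\pi$. Since $\operatorname{Im}E(\zeta)=0$,
$$\operatorname{Im}E'(\zeta)=\sum_jw_je^{t_j\rho}\Big(t_j-\frac\pi\theta\Big)\sin(t_j\theta)\le0,$$
because $(s-\pi)\sin s\le0$ on $[0,2\pi]$. Hence $\ell'=1/E'(\zeta)$ has nonnegative imaginary part. ∎

Let $\Sigma$ be the set of pairs $(\lambda,\mu)$ of nonzero complex numbers with arguments in $[-\pi,\pi]$ and $|\arg\lambda-\arg\mu|\le\pi$. The two sides of the negative axis are distinguished.

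**Lemma 5.2.** *The kernel $N$ extends to a continuous function on $\Sigma$, holomorphic in the interior, with $|N(\lambda,\mu)|\le C_0(|\lambda|+|\mu|)$ for a constant $C_0$. It remains continuous if we set $N(\lambda,0)=N(0,\lambda)=\lambda$. Moreover,*
$$J(\lambda,\mu):=-\operatorname{Im}N(\lambda+i0,\mu+i0)\ge0\qquad(\lambda,\mu\in\mathbb R).$$

*Proof.* Put $\zeta=\ell(\lambda)$ and $\zeta'=\ell(\mu)$. By (5.1) and reflection, $|\operatorname{Im}(\zeta-\zeta')|\le\pi/\alpha<2\pi$ on $\Sigma$. Both factors in
$$N(\lambda,\mu)=\frac{E(\zeta)-E(\zeta')}{\zeta-\zeta'}\cdot(\zeta-\zeta')\coth\frac{\zeta-\zeta'}2$$
are holomorphic in $(\zeta,\zeta')$ in this range.

Since $|E'(\zeta)|\le E(\operatorname{Re}\zeta)$, the first factor has modulus at most $\gamma^{-1}\max(|\lambda|,|\mu|)$. Also $|\coth(\eta/2)|$ is bounded by a constant times $1+|\eta|^{-1}$ for $|\operatorname{Im}\eta|\le\pi/\alpha$. These two estimates give the bound on $N$. If $\mu\to0$, then $\operatorname{Re}\zeta'\to-\infty$. Together with the bound, this gives the asserted continuity.

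For real $\lambda\neq0$ write $\ell(\lambda+i0)=\rho(\lambda)+i\theta(\lambda)$. For distinct nonzero $\lambda,\mu$,
$$J(\lambda,\mu)=\frac{(\lambda-\mu)\sin(\theta(\lambda)-\theta(\mu))}{\cosh(\rho(\lambda)-\rho(\mu))-\cos(\theta(\lambda)-\theta(\mu))}.$$
This vanishes if $\lambda,\mu>0$. If $\lambda<0<\mu$, both factors in the numerator are negative. If $\lambda,\mu<0$, the numerator is nonnegative, because $\theta$ is nondecreasing with values in an interval of length $\pi$. The other cases follow by symmetry and continuity. ∎

**Theorem 5.3.** *Let $1/2<t_j<1$ for all $j$, and let $z\in\Omega$ and $h,k\in V$. For real $\tau$, let $\lambda_i(\tau)$ be the eigenvalues of $z+\tau h$, and let $k_{ij}(\tau)$ be the Peirce components of $k$ in a corresponding Jordan frame. Then*
$$D^2Q_k(z)(h,h)=\frac2\pi\int_{\mathbb R}\ \sum_{i\le j}J\big(\lambda_i(\tau),\lambda_j(\tau)\big)\,\|k_{ij}(\tau)\|^2\,\frac{d\tau}{|\tau|^3}.\tag{5.2}$$
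*The integrand is nonnegative, and it vanishes where $z+\tau h\in\Omega$.*

*Proof.* By Theorem 3.1, we regard the subalgebra $U$ generated by $e,z,h$ as an algebra of Hermitian matrices. The element $k$ enters only through the bilinear form $\Lambda(v,v')=\langle P(k)v,v'\rangle$ on $U$. Extend $\Lambda$ in any way to a complex bilinear form on all matrices.

Let $I$ be the open interval of real $\tau$ with $z+\tau h\in\Omega$. For nonreal $\tau$, the numerical range of $z+\tau h$ lies in
$$\Pi_\tau=\{s+\tau s'\mid s>0,\ s'\in\mathbb R\}.$$
This is an open half-plane containing $1$, with $0$ on its boundary. Hence, for $\tau\in(\mathbb C\setminus\mathbb R)\cup I$, every pair of eigenvalues lies in the interior of $\Sigma$. Integrating over small circles around the eigenvalues, define
$$q(\tau)=\frac1{(2\pi i)^2}\oint\!\!\oint N(\lambda,\mu)\,\Lambda\big((\lambda-z-\tau h)^{-1},(\mu-z-\tau h)^{-1}\big)\,d\lambda\,d\mu.$$
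This function is holomorphic on $(\mathbb C\setminus\mathbb R)\cup I$. By (3.1), $q(\tau)=Q_k(z+\tau h)$ on $I$. In particular $q(\bar\tau)=\overline{q(\tau)}$.

Let $\tau_0\in\mathbb R\setminus I$. By Rellich's theorem [12, Theorem II.6.1], in a complex neighborhood of $\tau_0$ we have
$$z+\tau h=\sum_i\mu_i(\tau)p_i(\tau),$$
with holomorphic eigenvalues $\mu_i$ and holomorphic eigenprojections $p_i$. For all real $\tau$ outside a discrete set, the $p_i(\tau)$ are the spectral projections of $z+\tau h$, so they belong to $U$. By continuity they belong to $U$ for all real $\tau$ near $\tau_0$. For nonreal $\tau$ near $\tau_0$,
$$q(\tau)=\sum_{i,j}N(\mu_i(\tau),\mu_j(\tau))\,\Lambda(p_i(\tau),p_j(\tau)).\tag{5.3}$$

Let $\tau\to\tau_0$ with $\operatorname{Im}\tau>0$, and suppose that $\mu_i(\tau_0)<0$. Write $\mu_i(\tau)=s+\tau s'$ with $s>0$. Its real part is negative, so $s'\tau_0<0$. Thus $\mu_i(\tau)$ approaches the negative axis from above if $\tau_0<0$, and from below if $\tau_0>0$.

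By Lemma 5.2, $q$ therefore has continuous boundary values. Refine the $p_i(\tau_0)$ to a Jordan frame of $V$ and apply (3.1). This gives
$$\operatorname{Im}q(\tau_0+i0)=\operatorname{sign}(\tau_0)\sum_{i\le j}J\big(\lambda_i(\tau_0),\lambda_j(\tau_0)\big)\|k_{ij}(\tau_0)\|^2.$$

Next apply Rellich's theorem to $h+\tau^{-1}z$ near $\tau^{-1}=0$. It gives (5.3) for large $|\tau|$, with bounded $p_i$ and $\mu_i=O(|\tau|)$. Hence $q(\tau)=O(|\tau|)$. We may now deform the contour in Cauchy's formula onto the two sides of $\mathbb R\setminus I$:
$$q''(0)=\frac1{\pi i}\oint\frac{q(\tau)}{\tau^3}\,d\tau=\frac2\pi\int_{\mathbb R\setminus I}\frac{\operatorname{Im}q(\tau+i0)}{\tau^3}\,d\tau.$$
This is (5.2). ∎

**Corollary 5.4.** *If $1/2\le t_j\le1$ for all $j$, then every $Q_k$ is convex on $\Omega$, and $-b$ satisfies* (NNCC).

*Proof.* If all $t_j$ lie in $(1/2,1)$, use Theorem 5.3 and Proposition 4.2. The cross-curvature depends continuously on the exponents, so the endpoints follow. ∎

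## 6. Rank two

In this section $b=b_t$ and $p=1/t>1$. Then $\ell=p\log$, the kernel $N$ is homogeneous of degree one, and $N(\lambda,\lambda)=2t\lambda$. For $\delta=\tanh\xi\in(0,1)$, put
$$\psi(\delta)=\tfrac12N(1+\delta,1-\delta)-t=\tanh\xi\,\coth p\xi-t.$$
This extends to an even analytic function on $(-1,1)$, with $\psi(\delta)=\frac{p-t}3\delta^2+O(\delta^4)$. Write $\psi(\delta)=\delta^2\chi(\delta^2)$, and set
$$A=\psi/\delta^2,\qquad B=\psi'/\delta,\qquad C=\psi''.$$
Direct differentiation gives
$$\chi(\delta^2)=A,\qquad 2\delta^2\chi'(\delta^2)=B-2A,\qquad4\delta^4\chi''(\delta^2)=C-5B+8A.\tag{6.1}$$

**Lemma 6.1.** *For $0<\delta<1$ the following hold.*

(a) $A>0$ *and* $C>0$.

(b) $B-2A$ *has the sign of* $2-p$.

(c) *If $p\ge2$, then $(p-1)B\ge pA$.*

(d) *If $p>2$, then $(A,B,C)\to(1-t,1,0)$ as $\delta\to1$.*

*Proof.* Since $\tanh p\xi<p\tanh\xi$, we have $\psi>0$. Using $d\xi/d\delta=\cosh^2\xi$, we find
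$$\psi'=\coth p\xi-\frac{p\sinh\xi\cosh\xi}{\sinh^2p\xi},\qquad\delta^2\psi''=2\kappa^2\psi,\qquad\text{where }\kappa=\frac{p\sinh2\xi}{2\sinh p\xi}.$$
This proves (a) and (d).

The function $\sinh s/s$ is increasing for $s>0$, so $\kappa-1$ has the sign of $2-p$. Now (b) follows by integrating
$$(\delta^2\psi'-2\delta\psi)'=2(\kappa^2-1)\psi$$
from $0$. Finally,
$$(p-1)\delta\psi'-p\psi=\frac{\sinh((p-1)\xi)\,\sinh p\xi-p(p-1)\sinh^2\xi\cosh\xi}{\cosh\xi\,\sinh^2p\xi}.$$
For $p\ge2$ we have $\sinh((p-1)\xi)\ge(p-1)\sinh\xi$ and $\sinh p\xi\ge p\sinh\xi\cosh\xi$. This proves (c). ∎

A simple algebra of rank two has the form $\mathbb R\oplus\mathbb R^n$ with $n\ge2$. The element $(z_0,\vec z\,)$ has eigenvalues $z_0\pm|\vec z\,|$, and the trace inner product is twice the standard one.

Let $z=(1,\vec z\,)$ with $\delta=|\vec z\,|<1$, and let $k=(0,\vec k)$ with $|\vec k|=1$. Let $\vartheta$ be the angle between $\vec z$ and $\vec k$. In the frame $\frac12(1,\pm\vec z/\delta)$ of $z$,
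$$\|k_{11}\|^2=\|k_{22}\|^2=\cos^2\vartheta,\qquad\|k_{12}\|^2=2\sin^2\vartheta.$$
Writing $\vec z_\perp$ for the component of $\vec z$ orthogonal to $\vec k$, we get
$$Q_k(z)=4t+4\psi(\delta)\sin^2\vartheta=4t+4\chi(|\vec z\,|^2)\,|\vec z_\perp|^2.\tag{6.2}$$

**Proposition 6.2.** *Let $V$ have any rank $r\ge2$. Let $t<1/2$ and $z\in\Omega\setminus\mathbb Re$. There are $h,k\in V$ with $\langle k,h\rangle=0$ and $D^2Q_k(z)(h,h)<0$. If $r\ge3$, we may also require $\operatorname{tr}h=0$.*

*Proof.* Write $z=\sum\lambda_ic_i$ with $\lambda_1>\lambda_2$. By homogeneity we may assume $\lambda_{1}=1+\delta$ and $\lambda_2=1-\delta$. Choose $v\in V_{12}$ with $\|v\|^2=2$. The span $U$ of $c_1,c_2,v$ is a subalgebra isomorphic to $\mathbb R\oplus\mathbb R^2$, with unit $e'=c_1+c_2$. Put $z'=\lambda_1c_1+\lambda_2c_2$.

Let $k\in U$. On the positive elements of $U\oplus\bigoplus_{i\ge3}\mathbb Rc_i$, the function $Q_k$ depends only on the component in $U$. There it agrees with the corresponding function of the algebra $U$. By (6.2), $Q_v(z+\tau v)=4t+4\delta^2\chi(\delta^2+\tau^2)$. By (6.1) and Lemma 6.1(b),
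$$D^2Q_v(z)(v,v)=4(B-2A)<0.$$

Take $k=v-e'$. Take $h=v+z'$ if $r=2$, and $h=v+z'-2c_3$ if $r\ge3$. Then $\langle k,h\rangle=0$, and in the second case $\operatorname{tr}h=0$.

Since $N(\lambda,\lambda)=2t\lambda$, the difference $Q_k-Q_v$ is linear on the cone of $U$. Since $Q_v$ is homogeneous of degree one there, its Hessian at $z'$ annihilates $z'$. Hence $D^2Q_k(z)(h,h)=D^2Q_v(z)(v,v)<0$. ∎

*Proof of Theorem 2.1, except* (ii). By (4.2), Corollary 5.4 gives (i)⇒(iii), and (iii)⇒(iv) is trivial. Propositions 4.2 and 6.2, applied to $z=(P(x^{1/2})a^{(1-t)/t})^t$, give the last assertion. This yields (iv)⇒(i). ∎

*Proof of Theorem 2.3.* By Corollary 5.4, it remains to show that (MTW) fails when $\alpha=\min t_j<1/2$. As $\varepsilon\downarrow0$, the kernels $\varepsilon^{-\alpha}b(\varepsilon x,y)$ converge locally, with all derivatives, to a positive multiple of $b_\alpha$.

The cost $-b_\alpha$ has an orthogonal pair with negative cross-curvature. Both the cross-curvature and the nondegenerate pairing $D_xD_yc$ depend continuously on the 4-jet of the cost. So, for small $\varepsilon$, the rescaled cost has a nearby orthogonal pair with negative cross-curvature. Hence (MTW) fails for $-b$. ∎

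*Proof of Theorem 2.2.* For $r\ge3$, combine Proposition 4.2(b), Corollary 5.4 and Proposition 6.2.

Let $r=2$. By Proposition 4.2(b), we must test the Hessian of (6.2) in the directions orthogonal to $\vec k$. Fix $\eta=\vec z\cdot\vec k$. As a function of $\vec z_\perp$, the expression (6.2) is $4t+4\phi(|\vec z_\perp|)$, where
$$\phi(\rho)=\rho^2\chi(\eta^2+\rho^2).$$
The eigenvalues of the Hessian of this radial function are $4\phi''(\rho)$ and, if $n\ge3$, also $4\phi'(\rho)/\rho$. The quotient $\phi'(\rho)/\rho$ is the mean of $\phi''$ over $[0,\rho]$. It therefore suffices to determine the sign of $\phi''$.

Put $\delta^2=\eta^2+\rho^2$ and $s=\rho^2/\delta^2$. Every pair $(\delta,s)\in(0,1)\times[0,1]$ occurs. From $\phi''=2\chi+10\rho^2\chi'+4\rho^4\chi''$ and (6.1),
$$\phi''(\rho)=2A(1-s)^2+(5B-6A)\,s(1-s)+Cs^2.\tag{6.3}$$

Suppose $t\ge1/6$, that is, $p\le6$. Then $5B\ge6A$, by Lemma 6.1(b) when $p\le2$, and by Lemma 6.1(c) when $2\le p\le6$. Since $A,C>0$, the expression (6.3) is positive. At $\delta=0$ we have $\phi''(0)=2\chi(0)>0$. Thus (MTW) holds strictly.

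Suppose $t<1/6$. By Lemma 6.1(d), as $\delta\to1$ the expression (6.3) tends to
$$(1-s)\big[\,2(1-t)(1-s)+(6t-1)s\,\big].$$
This is negative for $s<1$ close to $1$. Thus (MTW) fails. ∎

**Corollary 6.3.** *Let $d$ be the distance of the hyperbolic space of curvature $-1$ and dimension $n\ge2$, and let $0<t<1$. The cost $-\log\cosh(td)$ satisfies* (MTW) *if and only if $t\ge1/6$, and then it does so strictly.*

*Proof.* Represent the rays of the cone in $\mathbb R\oplus\mathbb R^n$ by the hyperboloid $\det x=1$. For $x,y$ on it, $P(x^{1/2})y^{-1}$ has determinant $1$ and trace $\langle x,y^{-1}\rangle=2\cosh d(x,y)$. Its eigenvalues are therefore $e^{\pm d(x,y)}$, and $b_t(x,y^{-1})=2t^{-1}\cosh(td(x,y))$. Apply Theorem 2.2. ∎

The value $t=1/2$ gives the example of Lee and Li [18].

## 7. Medians

We use the following theorem of Kim and McCann ([14, Theorem 2.10]; see also [19, Theorem 2.4]). Under the assumptions of Section 2, a cost satisfies (NNCC) if and only if
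$$\tau\mapsto c(x_0,y_\tau)-c(x,y_\tau)$$
is convex for all $x_0,x$ and all $c$-segments $y_\tau$ with respect to $x_0$.

By Lemma 4.1, it follows that $\Phi_t$ satisfies (NNCC) if and only if, for each $x\in\Omega$, the function
$$\Gamma_t(x,z)=\frac1t\Big[\operatorname{tr}\big(P(x^{1/2})z^{1/t}\big)^t-\operatorname{tr}z\Big]$$
is convex in $z\in\Omega$. Also by Lemma 4.1 and (4.2), for $a,x,W\in\Omega$,
$$\Phi_t(a,x)-\Phi_t(a,W)=t\big[\operatorname{tr}(x-W)-\Gamma_t(x',z)\big],\tag{7.1}$$
where
$$x'=P(W^{-1/2})x,\qquad z=\big(P(W^{1/2})a^{\frac{1-t}t}\big)^t.$$
If $a=W$, then $z=W$ and $\Phi_t(a,W)=0$.

Now let $a_j$ have weight $w_j$ and parameter $t_j\in(0,1)$. Put
$$\varphi=\sum_jw_j\Phi_{t_j}(a_j,\cdot),\qquad u=\sum_jw_jt_j,\qquad u_j=w_jt_j/u.$$
By [15, (5.3) and Theorem 5.1], $\varphi$ has a unique minimizer $W$, characterized by
$$W=\sum_ju_jz_j,\qquad z_j=\big(P(W^{1/2})a_j^{\frac{1-t_j}{t_j}}\big)^{t_j}.$$
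Hence (7.1) gives, for every $0<s<1$,
$$\varphi(W)+\frac us\Phi_s(W,x)-\varphi(x)=u\Big[\sum_ju_j\Gamma_{t_j}(x',z_j)-\Gamma_s\Big(x',\sum_ju_jz_j\Big)\Big].\tag{7.2}$$

*Proof of* (ii)⇔(iii) *in Theorem 2.1.* Take $s=t_j=t$ in (7.2). The inequality in (ii) becomes Jensen's inequality for $\Gamma_t(x',\cdot)$, so (iii) implies (ii).

Conversely, let $z_j\in\Omega$, weights $w_j$ and $x'\in\Omega$ be given. Put
$$W=\sum_jw_jz_j,\qquad a_j=\big(P(W^{-1/2})z_j^{1/t}\big)^{\frac t{1-t}},\qquad x=P(W^{1/2})x'.$$
Then $W$ is the median of the $a_j$. So (ii) gives every instance of Jensen's inequality, and (iii) follows. ∎

The inequality extends to medians with different parameters.

**Theorem 7.1.** *If $s=\min_jt_j\ge1/2$, then*
$$\varphi(x)\le\varphi(W)+\frac us\,\Phi_s(W,x)\qquad\text{for all }x\in\Omega.$$

*Proof.* By (7.2) and the convexity of $\Gamma_s(x',\cdot)$, it suffices to show that $\Gamma_s(x,z)\le\Gamma_t(x,z)$ for $1/2\le s<t<1$.

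The subalgebra generated by $e,x,z$ is a direct sum of simple algebras, each of which embeds in Hermitian matrices by Theorem 3.1. On each summand, the trace of $V$ is a positive multiple of the matrix trace, since associative inner products on a simple algebra are proportional [6]. We may thus assume that $x,z$ are matrices, and by homogeneity that $\operatorname{tr}z=1$.

Put $\nu_t=\|x^{1/2}z^{1/(2t)}\|_{2t}^2$, where $\|\cdot\|_{2t}$ is the Schatten norm. Then $\Gamma_t(x,z)=(\nu_t^t-1)/t$. Define $q$ by $1/q=1/(2s)-1/(2t)$. Hölder's inequality and $\|z^{1/q}\|_q=1$ give $\nu_s\le\nu_t$. Since $(\nu^t-1)/t$ is nondecreasing in both $\nu$ and $t$, the claim follows. ∎

*Remark 7.2.* Let $t\ge1/2$ and let $x_1,\dots,x_n\in\Omega$ be centers of a clustering. By (7.1), the cell
$$\{a\mid\Phi_t(a,x_1)\le\Phi_t(a,x_i)\text{ for all }i\}$$
is convex in the coordinate $z=(P(x_1^{1/2})a^{(1-t)/t})^t$. In particular, it is contractible.

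## 8. Transport maps

Call two bounded smooth domains $X,Y$ an *admissible pair* if the sets $D_xc(x,Y)$ and $D_yc(X,y)$ are uniformly convex, uniformly for $x\in\overline X$ and $y\in\overline Y$. For a cost as in Section 2, sufficiently small coordinate balls around any two points form such a pair.

We use the following theorem of Trudinger–Wang [24] and Loeper, as stated in [20, Theorem 3.1]. For an admissible pair, these three statements are equivalent:

- (MTW) holds on $X\times Y$.
- For all smooth positive probability densities on $\overline X$ and $\overline Y$, the optimal potential is in $C^1(X)$.
- For all such densities, the optimal potential is in $C^\infty(\overline X)$.

For $t\ge1/2$ there are admissible pairs that exhaust the cone. For $R>r$ put
$$X_R=\{x\in\Omega\mid\operatorname{tr}x-\log\det x<R\},\qquad Y_R=\{a\in\Omega\mid a^{\frac{1-t}t}\in X_R\}.$$

**Corollary 8.1.** *Consider optimal transport with cost $\Phi_t$.*

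(a) *Let $1/2\le t<1$ and $R,R'>r$. For all smooth positive probability densities on $\overline{Y_R}$ and $\overline{X_{R'}}$, the optimal map is a $C^\infty$ diffeomorphism.*

(b) *Let $0<t<1/2$. Every admissible pair with closures in $\Omega$ carries smooth positive probability densities for which no optimal map is continuous.*

*Proof.* (a) By (4.2) and the symmetry of $b_t$, admissibility reduces to the uniform convexity of $\nabla_xb_t(x,X_R)$, locally uniformly in $x\in\Omega$. Put $p=1/t\in(1,2]$. By Lemma 4.1, this set is the image under $P(x^{-1/2})$ of
$$\{z\in\Omega\mid\langle x^{-1},z^p\rangle-p\log\det z+\log\det x<R\}.$$
The first term is convex in $z$ by Section 3, and $-\log\det z$ has positive definite Hessian. The defining function has minimum $r<R$, and its sublevel sets are compact. So the set is smooth and uniformly convex, and it depends smoothly on $x$.

By Theorem 2.1 and the quoted theorem, the optimal maps in both directions are smooth up to the boundary. They are inverse to each other almost everywhere, hence everywhere.

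(b) By the last assertion of Theorem 2.1, (MTW) fails on a dense subset of $\Omega\times\Omega$. So for some smooth positive densities the optimal potential is not $C^1$. The potential is Lipschitz, and its gradient equals $-\nabla_a\Phi_t(a,T(a))$ almost everywhere for an optimal map $T$. A continuous $T$ would make it $C^1$. ∎

By the same quoted theorem, Theorem 2.2 gives the exact range of $t\in(0,1)$ for which transport with cost $D_t$ is smooth for all smooth positive densities on all admissible pairs in $\Omega_1$.

## 9. Conclusion

Medians for $\Phi_t$ exist and are unique for every $0<t<1$, but their Pythagorean inequality and the regularity of optimal transport both require $t\ge1/2$. After passing to the Rényi divergence on $\Omega_1$, the rank matters: the threshold drops to $1/6$ for the Lorentz cones and stays at $1/2$ in higher rank.

Theorem 2.3 settles the kernels $\operatorname{tr}f(P(x^{1/2})y)$ for positive sums of powers with exponents in $(0,1]$. We leave the general case open:

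*For which functions $f$ does $-\operatorname{tr}f(P(x^{1/2})y)$ satisfy* (MTW) *on every symmetric cone?*
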